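# Packet-Dropping Links Can Make Ratio Consensus Exact in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the running-sum version of ratio consensus, which computes an average asymptotically over links that drop packets. We ask whether the drops can make it reach the exact average after finitely many steps. Each node $i$ keeps a fixed fraction $a_i\in(0,1)$ of its mass and divides the rest equally among its out-neighbors. The network is strongly connected and has at least three nodes, and drops are independent, with probabilities strictly between 0 and 1. If self-loops also drop packets, we show that for a dense set of weight vectors $a$ the algorithm is exact after an almost surely finite time. If self-loops are reliable, the same holds on every such network except the directed ring, where no weights work. Without drops, no weights work on any undirected network that is not complete. The weights in question have measure zero. Nevertheless, whenever they are dense, the almost sure convergence rate is infinite on a dense $G_\delta$ set of weights, finite almost everywhere, and discontinuous wherever it is finite. For the customary equal weights on undirected networks, we give a necessary condition for exactness in terms of the number of spanning trees.

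**Note to readers:** The main results are Theorems 1 and 2 in Section V. The examples in Section III-B show the phenomenon and can be checked by hand.

## I. Introduction

This paper concerns the robust ratio consensus algorithm of Vaidya, Hadjicostis and Domínguez-García [1], [2]. As in push-sum [3], [4], every node runs two linear iterations and reports their ratio. The nodes broadcast running sums, so that mass in a dropped packet is recovered later. In [1], undelivered mass is placed in virtual buffers, and the algorithm is written as a product $T_k$ of random stochastic matrices. Convergence follows because the coefficient of ergodicity $\delta(T_k)$ tends to zero. We ask whether $\delta(T_k)$ can *equal* zero, on networks where the algorithm without drops is never exact.

We show that it can. Take any strongly connected network with at least three nodes, other than a directed ring. An arbitrarily small change of the fractions that the nodes keep for themselves creates a finite sequence of drop patterns whose matrix product has rank one. Independent drops eventually produce this sequence, and from then on every estimate is exact. The directed ring behaves in the same way if self-loops can drop packets, as they can in [1], and is an exception otherwise. These are existence results in exact arithmetic, and we do not bound the length of the sequence.

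Earlier analyses of the algorithm concern its rate. Geometric bounds under bounded outages are given in [5], [6]. Gerencsér and Gerencsér [7] identified the almost sure rate of ratio consensus with the gap between the two leading Lyapunov exponents, and Gerencsér and Szemerédi [8] extended this theory to running sums. Our result implies that, on the networks above, this gap is discontinuous at almost every weight vector. For an asynchronous variant, it is conjectured in [8] that the rate is continuous in a single packet-size parameter. We use one parameter per node, and do not decide that conjecture.

Finite-time consensus has been obtained by other means. With a fixed matrix and reliable links, nodes can extrapolate from their past values [9]. If a new stochastic matrix with positive diagonal may be chosen at each step, finite-time consensus is possible on every connected undirected graph, while a directed graph needs a cycle of even length [10]. Closest in spirit are the results on pairwise averaging over the complete graph. Some schedule is exact for all inputs if and only if the number of nodes is a power of two [11], and a random schedule then terminates almost surely [12]. In our setting the weights never change, there is no extrapolation, and no even cycle is needed.

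Random products of singular matrices can have a Lyapunov exponent that is $-\infty$ on a dense set of parameters and finite almost everywhere. An example built from a projection and a rotation of the plane appears in [13, Sec. 3]. The passage from density to discontinuity in Theorem 2 follows this known pattern. Our contribution is the density statement, which requires lowering the rank repeatedly using only the matrices that packet drops provide.

Section II describes the model, and Section III rewrites the algorithm as a Markov chain on the links. Section IV analyzes the ranks of the resulting products, and Section V proves the convergence results. Section VI lists open questions.

## II. Preliminaries

### A. Network Communication Model

The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $m\ge3$ nodes and a self-loop at each node. Let $\mathcal E^\circ$ be the set of links that are not self-loops. Let $D_i$ be the out-degree of node $i$, counting its self-loop. A *cycle* is a simple directed cycle of links in $\mathcal E^\circ$. We call $\mathcal G$ a *directed ring* if $\mathcal E^\circ$ is a single cycle; otherwise $|\mathcal E^\circ|\ge m+1$. We call $\mathcal G$ *undirected* if the reverse of every link is a link.

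We consider two choices for the set $\mathcal U$ of unreliable links.

*Model 1:* $\mathcal U=\mathcal E$, as in [1].

*Model 2:* $\mathcal U=\mathcal E^\circ$, as in [5], [6].

At each step, a link $e\in\mathcal U$ delivers with a fixed probability $q_e\in(0,1)$, independently across links and steps. The other links always deliver. The set $S_k$ of links that deliver at step $k$ is thus a *pattern*, meaning a set $S$ with $\mathcal E\setminus\mathcal U\subseteq S\subseteq\mathcal E$. Every pattern has positive probability.

### B. Robust Ratio Consensus Algorithm

Given $a\in(0,1)^m$, put $P[i,i]=a_i$ and $P[i,j]=(1-a_i)/(D_i-1)$ for $(i,j)\in\mathcal E^\circ$, with all other entries zero. The equal weights of [1] are $a_i=1/D_i$. Starting from $\sigma_0=0$ and $\rho_0=0$, the nodes compute

$$
\begin{aligned}
\sigma_k[i]&=\sigma_{k-1}[i]+y_{k-1}[i],\\
\rho_k[j,i]&=\begin{cases}P[j,i]\,\sigma_k[j],&(j,i)\in S_k,\\ \rho_{k-1}[j,i],&\text{otherwise},\end{cases}\\
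y_k[i]&=\sum_{j:(j,i)\in\mathcal E}\big(\rho_k[j,i]-\rho_{k-1}[j,i]\big).
\end{aligned}
$$

A second iteration $z_k$ is run in the same way, with $z_0[i]>0$ for all $i$. Whenever $z_k[i]>0$, node $i$ uses $y_k[i]/z_k[i]$ to estimate $\pi^*=\sum_jy_0[j]/\sum_jz_0[j]$. This includes every step at which its self-loop delivers.

Following [1], we append to $y_k$ the content $P[i,j]\sigma_k[i]-\rho_k[i,j]$ of a virtual buffer for each link $(i,j)$. Then

$$y_k=y_0T_k,\qquad z_k=z_0T_k,\qquad T_k=M_{S_1}\cdots M_{S_k}.$$

Here $M_S$ is row stochastic. Node $i$ sends the fraction $P[i,j]$ of its mass to node $j$ if $(i,j)\in S$, and to buffer $(i,j)$ otherwise. Buffer $(i,j)$ releases its content to node $j$ if $(i,j)\in S$, and keeps it otherwise.

### C. Terminating Weights

For a row stochastic matrix $A$, let $\delta(A)=\max_{i,i',j}|A[i,j]-A[i',j]|$. Thus $\delta(A)=0$ if and only if $A$ has rank one.

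**Definition 1.** The vector $a$ is *terminating* if some finite product of the matrices $M_S$ has rank one. The set of terminating vectors is denoted by $\mathcal A$.

**Lemma 1.** If $a\in\mathcal A$, there are $l\ge1$ and $w>0$ such that $\Pr\{\delta(T_k)>0\}\le(1-w)^{\lfloor k/l\rfloor}$ for all $k$. Once $\delta(T_k)=0$, all current and later estimates equal $\pi^*$.

*Proof.* Let $l$ be the length of a sequence of patterns whose product has rank one, and let $w$ be its probability. Disjoint blocks of $l$ steps realize this sequence independently. After one of them does, $T_k$ has rank one forever. If all rows of $T_k$ equal $x$, then $y_k=(\sum_jy_0[j])\,x$ and $z_k=(\sum_jz_0[j])\,x$. ∎

For comparison, suppose that $\mathcal G$ is undirected and no packet is dropped. The matrix $P$ is reversible with respect to the weights $(D_i-1)/(1-a_i)$, and hence diagonalizable. A power of $P$ therefore has rank one only if $P$ does. Since the diagonal of $P$ is positive, this forces $\mathcal G$ to be complete.

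## III. Formulation as a Markov Chain on the Links

### A. Matrix Representation

It is convenient to record, for each link, the mass that would arrive if the link delivered at the next step. This gives a row vector in $\mathbb R^{\mathcal E}$. Let $\epsilon_e$ be the unit vector of link $e$, and define

$$Q_j=\frac1{D_j-1}\sum_{i:(j,i)\in\mathcal E^\circ}\epsilon_{(j,i)},\qquad P_j=a_j\epsilon_{(j,j)}+(1-a_j)Q_j .$$

For a pattern $S$, define the row stochastic matrix $N_S$ by

$$\epsilon_{(i,j)}N_S=\begin{cases}P_j,&(i,j)\in S,\\ \epsilon_{(i,j)},&(i,j)\notin S.\end{cases}$$

Let $\Lambda$ be the matrix with row $P_j$ for node $j$ and row $\epsilon_e$ for buffer $e$. Let $\Delta_S$ send link $(i,j)$ to node $j$ if $(i,j)\in S$, and to its buffer otherwise. Then $M_S=\Lambda\Delta_S$ and $N_S=\Delta_S\Lambda$. A product of matrices of either kind is therefore a factor of a product of the other kind. Consequently, **$a\in\mathcal A$ if and only if some product of the $N_S$ has rank one.**

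We write $K=N_{\mathcal E}$. This is the transition matrix of an irreducible Markov chain on $\mathcal E$, and it has rank $m$. For any set $S$ of links, we write $N[S]=N_{S\cup(\mathcal E\setminus\mathcal U)}$, omitting braces around a single link.

### B. Two Examples

Consider the undirected path with nodes 1, 2, 3, and list its links in the order $(11,12;\,21,22,23;\,32,33)$. A stochastic matrix has rank one if and only if it annihilates every vector with zero sum.

*Example 1 (Model 2, $a=(\frac12,\frac12,\frac12)$).* The matrix $K^2$ maps every zero-sum vector to a multiple of $(8,8;0,0,0;-8,-8)$. We then apply the following matrices in turn.

| Matrix | Result |
|---|---|
| $N[32]$ | $(4,12;\,-2,-4,-2;\,-4,-4)$ |
| $N[32]$ | $(2,14;\,-4,-4,-4;\,-2,-2)$ |
| $N[23]$ | $(1,15;\,-5,-2,-1;\,-5,-3)$ |
| $K$ | $(-2,-2;\,2,4,2;\,-2,-2)$ |
| $K$ | $0$ |

*Example 2 (Model 1, equal weights $a=(\frac12,\frac13,\frac12)$).* Let $S=\{11,12,21,22,23\}$. The matrix $KN_S$ maps every zero-sum vector to a multiple of $(12,12;8,8,8;-24,-24)$. We continue as follows.

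| Pattern | Result |
|---|---|
| $\{11,12\}$ | $(6,6;\,12,12,12;\,-24,-24)$ |
| $\{33\}$, twice | $(6,6;\,12,12,12;\,-42,-6)$ |
| $\{21,22,23,32,33\}$ | $(12,12;\,-10,-10,-10;\,3,3)$ |
| $\{11,12\}$ | $(6,6;\,-6,-6,-6;\,3,3)$ |
| $S$ | $0$ |

On this network, the unmodified algorithm of [1] is therefore exact in finite time almost surely, although it is not exact without drops.

### C. Intuition Behind the General Construction

Suppose that a unit of mass enters node $u$, and that the links from $u$ to other nodes deliver only at the $n_u$-th following step. The fraction $t=a_u^{n_u}$ is left behind. A second unit, entering a node $v$, similarly leaves a fraction $s$ behind. We steer the two main parts through a common node together, and later do the same with the two remainders. If the units were divided in the same proportion, they are now indistinguishable, and the rank has dropped.

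This is one equation in $a$. Because $t$ is a high power of $a_u$, we will be able to solve it within any prescribed family of weights of sufficient dimension. There are $m$ weights, and $m-1$ equations reduce the rank from $m$ to one.

## IV. Rank Analysis of Products of Matrices $N_S$

Throughout this section, we assume one of the following:

- $\mathcal G$ is not a directed ring, and Model 2 is used.
- $\mathcal G$ is a directed ring, and Model 1 is used.

Call a node a *junction* if at least two links of $\mathcal U$ enter it. In both cases a junction exists. All matrices below are regarded as functions of $a$.

### A. Some Results on Limits of Products and on Analytic Functions

For nonempty $J\subseteq\mathcal U$, define

$$\Pi_J=\lim_{n\to\infty}(N_{\mathcal E\setminus J})^n .$$

Row $e$ of $\Pi_J$ is the distribution of the first link of $J$ visited by the chain $K$ started at $e$, where time zero counts. Its entries are continuous in $a$.

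An *extended product* is a finite product of matrices $N_S$ and $\Pi_J$. Replacing each $\Pi_J$ by $(N_{\mathcal E\setminus J})^n$ gives ordinary products that converge to it at every $a$. An extended product *holds* a set of links $H$ if $S\cap H=\emptyset$ for each of its factors $N_S$, and $H\subseteq J$ for each of its factors $\Pi_J$.

Let $\mathbb R^J$ denote the row vectors supported on $J$. Let $I_J$ be the matrix with rows $\epsilon_e$, $e\in J$. The next lemma moves a subspace to prescribed links without losing dimension.

**Lemma 2.** Fix $a$. Let $\mathcal X\subseteq\mathbb R^{\mathcal U}$ be a subspace of dimension $r$ that contains a vector with nonzero sum, and let $J\subseteq\mathcal U$ have $r$ elements. Then some extended product ending in $\Pi_J$ maps $\mathcal X$ onto $\mathbb R^J$.

*Proof.* Suppose that $\mathcal X\subseteq\mathbb R^{J'}$, where $J'\subseteq\mathcal U$ and $|J'|>r$. For $e\in J'$, the kernel of $\Pi_{J'\setminus\{e\}}$ on $\mathbb R^{J'}$ is spanned by

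$$\kappa_e=\epsilon_e-\epsilon_e\Pi_{J'\setminus\{e\}}.$$

The rows $\epsilon_e\Pi_{J'\setminus\{e\}}$ form an irreducible stochastic matrix on $J'$. Hence the $\kappa_e$ span the zero-sum vectors in $\mathbb R^{J'}$, a space of dimension at least $r$. The zero-sum vectors in $\mathcal X$ form a space of dimension $r-1$, so some $\kappa_e$ is not in $\mathcal X$. The corresponding matrix $\Pi_{J'\setminus\{e\}}$ is injective on $\mathcal X$ and preserves sums. Repeating this step, we map $\mathcal X$ onto some $\mathbb R^{J'}$ with $|J'|=r$.

We pass from $J'$ to $J$ by the usual argument for sliding unlabeled tokens. Suppose that the chain $K$ can go from $e\in J'$ to $e'\in\mathcal U\setminus J'$ without visiting another link of $J'$. With $J''=(J'\setminus\{e\})\cup\{e'\}$, the matrix $\Pi_{J''}$ maps $\mathbb R^{J'}$ onto $\mathbb R^{J''}$. Call this the move $e\to e'$.

If $J'\ne J$, take a shortest path of the chain from $J'\setminus J$ to $J\setminus J'$. Let $f_0,\dots,f_i$ be the links of $J\cup J'$ on it, in order. By minimality, $f_1,\dots,f_{i-1}$ lie in $J\cap J'$. The moves $f_{i-1}\to f_i,\ \dots,\ f_0\to f_1$ replace $f_0$ by $f_i$, and so decrease $|J'\setminus J|$. When $J'=J$, we append $\Pi_J$. ∎

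An *$r$-cell* is the image of an open ball of $\mathbb R^r$ under a real-analytic embedding into $(0,1)^m$. An *arc* is a 1-cell. We need the following standard fact.

**Lemma 3.** If an analytic function $\varphi$ takes both signs on an $r$-cell, $r\ge2$, then it vanishes on some $(r-1)$-cell contained in it.

*Proof.* Work in the ball, and join two points of opposite sign by a segment. Every small translate of this segment contains a zero, so the zero set has positive $(r-1)$-dimensional Hausdorff measure. Each zero has finite order. At each zero, therefore, $\varphi$ or one of its partial derivatives of some order vanishes and has nonzero gradient. By the implicit function theorem, countably many $(r-1)$-cells cover the zero set. On one of them, $\varphi$ vanishes on a set of positive measure, and hence identically. ∎

### B. Construction of a Determinant That Changes Sign

We first select the two nodes at which mass will be left behind.

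**Lemma 4.** Let $\Theta$ be an $r$-cell, $r\ge2$. There exist an arc $\Gamma\subseteq\Theta$, a cycle $C$, nodes $u,v$ on $C$, and a link $g\in\mathcal U\setminus C$ such that:

1. $a_v$ is constant on $\Gamma$, and $a_u$ is not;
2. $g$ enters $v$ and does not leave $u$.

*Proof.* Fix a junction $v_0$. Either $a_{v_0}$ is constant on $\Theta$, or one of its level sets contains an $(r-1)$-cell. In both cases it is constant on some arc $\Gamma$. Call a node *steady* if its weight is constant on $\Gamma$. Not every node is steady.

Let $\mathcal B$ be the set of nodes that lie on a cycle through a steady junction. It contains $v_0$. Suppose that all nodes of $\mathcal B$ are steady. Then $\mathcal B\neq\mathcal V$, so some link $(i,j)$ has $i\notin\mathcal B$ and $j\in\mathcal B$. Since $j$ also lies on a cycle within $\mathcal B$, it is a steady junction. The link $(i,j)$ lies on a cycle, so $i\in\mathcal B$, a contradiction.

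Thus some cycle $C$ contains a steady junction $v$ and a node $u$ that is not steady. Choose $g\in\mathcal U\setminus C$ entering $v$. If $g=(u,v)$, the portion of $C$ from $u$ to $v$ has at least two links. In that case, replace this portion by $(u,v)$, and take its last link as the new $g$. ∎

The next lemma makes the idea of Section III-C precise.

**Lemma 5.** Let $2\le r\le m$, and let $\Gamma$ and $u$ be as in Lemma 4. There exist

- a set $J\subseteq\mathcal U$ with $|J|=r$,
- a continuous nonnegative $r\times|\mathcal E|$ matrix $Y(a)$ of rank $r$, with rows in $\mathbb R^{\mathcal U}$,
- positive functions $\alpha(a)$ and $\beta(a)$, and
- a set $\Sigma\subseteq(0,1)$ with $\inf\Sigma=0$,

with the following property. For every integer $n_u\ge1$ and every $s\in\Sigma$, there is an extended product $G$ such that, at all $a\in\Gamma$, we have $I_JG=ZY$ for an $r\times r$ matrix $Z$ with

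$$\det Z=\alpha\,s(1-t)-\beta\,t(1-s),\qquad t=a_u^{n_u}.\tag{1}$$

*Proof.* Take $C$, $v$ and $g$ from Lemma 4, and let $f$ be the link of $C$ that enters $u$. The set $J$ will contain $f$, $g$, and a set $J_0$ that is held by $G$.

The rows $\epsilon_e$ with $e\in J_0$ never change. We include them in $Y$ and use them to clear the entries on $J_0$ from the other rows. Adding a multiple of one row to another commutes with right multiplication and does not affect $\det Z$. We therefore ignore all entries on $J_0$.

The product $G$ begins with $G_1=N[f]\,N[(u,u)]^{n_u-1}$. This factor satisfies

$$\epsilon_fG_1=t\,\epsilon_{(u,u)}+(1-t)Q_u,\tag{2}$$

and in both cases below it leaves the other rows of $I_J$ unchanged.

***Case 1:** the set $\mathcal U\setminus(C\cup\{g,(u,u)\})$ has at least $r-2$ elements.* Let $J_0$ consist of $r-2$ of them, and put $J=J_0\cup\{f,g\}$. The directed ring always falls under this case, since there $g=(v,v)$ and the set consists of $m-2$ self-loops.

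Let $\mathrm{In}$ and $\mathrm{Out}$ be the sets of links in $\mathcal E^\circ\setminus J_0$ that enter and leave $u$, respectively. Put $H=J_0\cup\mathrm{In}\cup\mathrm{Out}$. Call a link *interior* if it is not in $H\cup\{(u,u)\}$. In particular, $g$ is interior.

From an interior link, the chain $K$ cannot reach $\mathrm{Out}$ or $(u,u)$ before it visits $\mathrm{In}\cup J_0$. For interior $e$, let $h(e)$ be the total mass of $\epsilon_e\Pi_H$ on $\mathrm{In}$. Following $C$ from $v$ to $u$ shows that $h(g)>0$. For a row vector $x$, define

$$x^{\rm in}=\sum_{e\in\mathrm{In}}x[e],\qquad x^{\rm late}=\sum_{e\text{ interior}}x[e]\,h(e).$$

These are the mass waiting to enter $u$ and the mass still on its way there.

*Step 1: collecting the mass in two batches.* Let $X=N[\mathrm{In}\cup\mathrm{Out}]\,\Pi_H$ and $\eta=Q_uX$. The vector $\eta$ is supported on $\mathrm{In}$. Its total mass $\theta$ is positive, because $C$ avoids $J_0$.

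Suppose that $x$ vanishes on $(u,u)$ and equals $cQ_u$ on $\mathrm{Out}$. Then $xX$ is the sum of $x^{\rm in}Q_u$ and a vector on $\mathrm{In}$ of total mass $c\theta+x^{\rm late}$. Hence

$$xX^2=x^{\rm in}\,\eta+(c\theta+x^{\rm late})\,Q_u.\tag{3}$$

*Step 2: splitting row $f$.* Let $G_2=N[\mathrm{Out}]\,\Pi_{H\cup\{g\}}$. This factor leaves $\epsilon_g$ unchanged and maps $\epsilon_{(u,u)}$ to $Q_u$. It maps $Q_u$ to a vector on $\mathrm{In}\cup\{g\}$. The mass $\theta'$ of that vector on $\mathrm{In}$ is positive, because $C$ avoids $J_0\cup\{g\}$.

Apply $G_2$ to (2), and use row $g$ to clear the entry on $g$. Row $f$ now consists of $tQ_u$ on $\mathrm{Out}$ and total mass $(1-t)\theta'$ on $\mathrm{In}$.

*Step 3: splitting row $g$.* Let $G_3$ be an extended product that holds $H$. It leaves row $f$ unchanged. The vector $x=\epsilon_gG_3$ is supported on $\mathrm{In}$ and the interior links. Since $G_3\Pi_H=\Pi_H$, there is a number $s$ such that

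$$x^{\rm in}=(1-s)h(g),\qquad x^{\rm late}=s\,h(g).$$

We claim that $G_3$ can be chosen so that $s$ is positive, arbitrarily small, and constant on $\Gamma$.

On the directed ring, take $G_3=N[g]^{n_v}\,\Pi_{H\cup\{g\}}$. Mass that leaves $v$ cannot return to it while $H$ is held, so $s=a_v^{n_v}$.

In Model 2, let $L=N_{\mathcal E\setminus H}\,\Pi_{\mathcal U}$. This matrix maps $\epsilon_{(i,j)}$ to $Q_j$ for $(i,j)\notin H$, and fixes $\epsilon_e$ for $e\in H$. Neither $L$ nor $h$ depends on $a$, because $H$ contains no self-loop. The numbers $s_j=(\epsilon_gL^j)^{\rm late}/h(g)$ are therefore constants, with $s_0=1$ and $s_j\to0$. Take

$$G_3=N[g]\,N[\emptyset]^{n_v-1}L^j .$$

The first $n_v$ factors map $\epsilon_g$ to $a_v^{n_v}\epsilon_{(v,v)}+(1-a_v^{n_v})Q_v$. Since $\epsilon_{(v,v)}L=\epsilon_gL=Q_v$ and $h((v,v))=h(g)$, we obtain

$$s=a_v^{n_v}s_j+(1-a_v^{n_v})s_{j+1}.$$

If all the $s_j$ are positive, choose $j$ large. Otherwise, choose $j$ with $s_j>0=s_{j+1}$, and choose $n_v$ large. In every case $s$ depends only on $a_v$, which proves the claim.

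*Step 4: the determinant.* Let $G=G_1G_2G_3X^2$. By (3), rows $f$ and $g$ become

$$(1-t)\theta'\,\eta+t\theta\,Q_u\qquad\text{and}\qquad h(g)\big[(1-s)\,\eta+s\,Q_u\big].$$

Take $\eta$ and $Q_u$ as the remaining rows of $Y$. They are nonzero and have disjoint supports. Then (1) holds with $\alpha=h(g)\theta'$ and $\beta=h(g)\theta$.

***Case 2:** the set in Case 1 has fewer than $r-2$ elements.* Model 2 is then in force. Let $J_0=\mathcal E^\circ\setminus(C\cup\{g\})$.

List the nodes of $C$ as $u_0=u,u_1,\dots,u_{\ell-1}$, with indices taken modulo $\ell$. Let $v=u_d$, where $1\le d<\ell$. Write $e_j=(u_{j-1},u_j)$, so that $f=e_0$, and let $w_j=Q_{u_{j-1}}[e_j]>0$. Put $p=r-2-|J_0|$. Since $r\le m\le|\mathcal E^\circ|-1$,

$$p=r-1-|\mathcal E^\circ|+\ell\le\ell-2.\tag{4}$$

Let $J=J_0\cup\{g,e_0,e_{-1},\dots,e_{-p}\}$, which has $r$ elements.

The matrix $B=N[C]\,\Pi_{\mathcal U}$ maps both $\epsilon_{e_j}$ and $\epsilon_{(u_j,u_j)}$ to $Q_{u_j}$. Apart from entries on $J_0\cup\{g\}$, this vector equals $w_{j+1}\epsilon_{e_{j+1}}$. Thus $B$ advances all mass on the cycle by one link. Take

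$$G=G_1\,B^d\,N[g]\,N[\emptyset]^{n_v-1}B,\qquad s=a_v^{n_v}.$$

After $G_1B^d$, row $g$ is still $\epsilon_g$, and we use it to clear the entries on $g$ from the other rows. With $\omega=w_1\cdots w_d$, row $f$ is then

$$\omega\big[t\,\epsilon_{e_d}+(1-t)w_{d+1}\epsilon_{e_{d+1}}\big],$$

and row $e_{-i}$ is a positive constant times $\epsilon_{e_{d-i}}$, for $1\le i\le p$. The next $n_v$ factors change only row $g$, which becomes $s\,\epsilon_{(v,v)}+(1-s)w_{d+1}\epsilon_{e_{d+1}}$. After the final factor $B$, rows $f$ and $g$ are

$$\omega\big[(1-t)w_{d+1}Q_{u_{d+1}}+t\,Q_{u_d}\big]\qquad\text{and}\qquad(1-s)w_{d+1}Q_{u_{d+1}}+s\,Q_{u_d},$$

and row $e_{-i}$ is a positive constant times $Q_{u_{d-i}}$.

By (4), the nodes $u_{d+1},u_d,\dots,u_{d-p}$ are distinct. Their vectors $Q_{u_j}$ have disjoint supports, and each has a nonzero entry on $C$. Take them as the remaining rows of $Y$. Then (1) holds with $\alpha=\beta$ equal to a positive constant. ∎

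### C. Lowering the Rank by One

We can now exchange one dimension of the set of weights for one unit of rank.

**Lemma 6.** Let $2\le r\le m$. Suppose that an ordinary product $F$ of the matrices $N_S$ has rank at most $r$ throughout an $r$-cell $\Theta$. Then some ordinary product has rank at most $r-1$ throughout an $(r-1)$-cell contained in $\Theta$.

*Proof.* Replace $F$ by $KFK$. If its rank is below $r$ throughout $\Theta$, we are done. Otherwise, shrink $\Theta$ so that a fixed $r\times r$ submatrix $F_0$ is invertible on it. Let $\Psi$ and $\Phi$ consist of the corresponding $r$ rows and $r$ columns of $F$. Then $F=\Phi F_0^{-1}\Psi$, and for every product $W$,

$$FWF=\Phi F_0^{-1}(\Psi W\Phi)F_0^{-1}\Psi .$$

By Lemma 3, it suffices to find an ordinary product $W$ for which $\det(\Psi W\Phi)$ takes both signs on $\Theta$. This is a strict condition at two points, so it is enough to find an extended product with that property.

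Apply Lemmas 4 and 5, and fix $a^0\in\Gamma$. The rows of $\Psi$ are stochastic and lie in the span of the $P_j$. The matrix $\Pi_{\mathcal U}$ is injective on this span: it is the identity in Model 1, and it maps $P_j$ to $Q_j$ in Model 2. By Lemma 2, there is therefore an extended product $W_1$, ending in $\Pi_J$, such that

$$\Psi W_1=Z_1I_J\quad\text{for all }a,\qquad\det Z_1(a^0)\ne0 .$$

Since $F$ begins with $K$, links entering the same node have equal rows in $\Phi$. Every node is entered by a link of $\mathcal U$. Hence there is a set $J'\subseteq\mathcal U$ of $r$ links whose rows in $\Phi(a^0)$ are independent. Lemma 2 gives an extended product $W_2$ that, at $a^0$, maps the row space of $Y$ onto $\mathbb R^{J'}$. Thus $\det(YW_2\Phi)\ne0$ at $a^0$.

For each $G$ from Lemma 5, we have on $\Gamma$

$$\det(\Psi W_1GW_2\Phi)=\det Z_1\cdot\det Z\cdot\det(YW_2\Phi).\tag{5}$$

The first and last factors do not depend on $n_u$ or $s$, and they have constant nonzero signs near $a^0$. The weight $a_u$ is analytic and nonconstant on $\Gamma$. We can therefore choose $a',a''\in\Gamma$ in that neighborhood, and a number $c$, with $a'_u<c<a''_u$.

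Let $s\to0$ in $\Sigma$, and put $n_u=\lceil\log s/\log c\rceil$. Then $t\to0$ at both points. Moreover, $t/s\to0$ at $a'$, while $s/t\to0$ at $a''$. By (1), $\det Z$ is eventually positive at $a'$ and negative at $a''$. So (5) takes both signs. ∎

## V. Convergence Analysis of the Robust Ratio Consensus Algorithm

### A. Exact Convergence in Finite Time

**Theorem 1.** Let $\mathcal G$ be strongly connected, with $m\ge3$.

(a) In Model 1, the set $\mathcal A$ is dense in $(0,1)^m$.

(b) In Model 2, the set $\mathcal A$ is dense if $\mathcal G$ is not a directed ring, and is empty if it is.

For every $a\in\mathcal A$, with probability one, all estimates equal $\pi^*$ after finitely many steps.

*Proof.* The last statement is Lemma 1. Every pattern of Model 2 is a pattern of Model 1, so it suffices to prove density in the two situations of Section IV. Any open ball in $(0,1)^m$ is an $m$-cell on which $K$ has rank $m$. Applying Lemma 6 a total of $m-1$ times gives an arc in the ball on which some product has rank one. This arc lies in $\mathcal A$.

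For the directed ring in Model 2, we use the classical observation that motion on a circle has nonnegative minors of odd order (cf. [15]). The self-loop buffers receive no mass. Arrange the other states in the cyclic order $1,(1,2),2,\dots,m,(m,1)$. A *transfer* is a matrix that moves a fraction $\tau$ of the mass at one state to the next state.

On these states, each $M_S$ is a product of transfers. First come the transfers out of the nodes, with $\tau=1-a_i$. They are followed by the transfers out of the delivering buffers, with $\tau=1$.

Every $3\times3$ minor of a transfer is $0$, $1$, $\tau$ or $1-\tau$. This includes the transfer from the last state to the first, because a cyclic permutation of three indices is even. For each transfer used, the principal minor on nodes $1,2,3$ is $1$ or some $a_i$, and so is positive. By the Cauchy–Binet formula, the same minor of every $T_k$ is positive. Hence $T_k$ has rank at least three. ∎

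### B. Dependence of the Convergence Rate on the Weights

For a row stochastic matrix $A$, let $\lambda(A)=\frac12\max_{i,i'}\sum_j|A[i,j]-A[i',j]|$. This coefficient satisfies $\lambda(AA')\le\lambda(A)\lambda(A')$ [14]. Also, $\delta(T_k)\le\lambda(T_k)\le\frac12(m+|\mathcal E|)\,\delta(T_k)$. Kingman's subadditive ergodic theorem [16] therefore gives, almost surely,

$$R(a):=-\lim_{k\to\infty}\frac{\log\delta(T_k)}k=\lim_{k\to\infty}\frac{\mathbb E[-\log\lambda(T_k)]}k=\sup_{k\ge1}\frac{\mathbb E[-\log\lambda(T_k)]}k.\tag{6}$$

For $a\in\mathcal A$, all three expressions are infinite by Lemma 1. The number $R(a)$ is the gap between the two leading Lyapunov exponents, which governs the error of the estimates [8].

**Theorem 2.** Fix a strongly connected network with $m\ge3$, either model, and probabilities $q_e\in(0,1)$.

(a) For every $b\in[0,1)^m$, with $\mathbf 1=(1,\dots,1)$,

$$\int_0^1R\big((1-\tau)\mathbf 1+\tau b\big)\,d\tau\le2 .$$

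In particular, $R$ is finite almost everywhere. Moreover, $\mathcal A$ is meager and has measure zero.

(b) Except for the directed ring in Model 2, the set $\{a:R(a)>c\}$ is open and dense for every finite $c$. Hence $R=\infty$ on a dense $G_\delta$ set, and $R$ is discontinuous at every point where it is finite.

*Proof.* (a) Fix the patterns $S_1,\dots,S_k$, and define

$$\xi(a)=T_k[1,1]+T_k[1,(1,1)]-T_k[2,1]-T_k[2,(1,1)].$$

This is a polynomial of degree at most $k$, and $|\xi|\le\lambda(T_k)$ on $(0,1)^m$. At $a=\mathbf 1$, the mass of each node stays at that node or in its self-loop buffer, so $\xi(\mathbf 1)=1$. Thus $\mathcal A$ lies in a countable union of zero sets of nonzero polynomials, which is meager and has measure zero.

On the given segment, $\xi=\prod_j(1-\tau\zeta_j)$, with at most $k$ complex numbers $\zeta_j$. We claim that

$$\int_0^1\log|1-\tau\zeta|\,d\tau\ge-2\qquad\text{for all }\zeta\in\mathbb C .$$

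Replacing $\zeta$ by its real part cannot increase the integral. For real $\zeta\le1$, the integrand is at least $\log(1-\tau)$, whose integral is $-1$. For $\zeta>1$, the integral equals $-1+\frac{\zeta-1}{\zeta}\log(\zeta-1)$, which exceeds $-2$.

It follows that $\int_0^1-\log\lambda(T_k)\,d\tau\le2k$. Taking expectations and applying Fatou's lemma in (6) gives the stated bound. Polar coordinates centered at $\mathbf 1$ then show that $R$ is finite almost everywhere.

(b) By (6), $R$ is a supremum of continuous functions with values in $[0,\infty]$. Hence $\{R>c\}$ is open. It contains $\mathcal A$, which is dense by Theorem 1. The set $\{R=\infty\}$ is the intersection of these sets over the integers $c$. Every point is a limit of points of $\mathcal A$, so $R$ cannot be continuous at a point where it is finite. ∎

In case (b), every neighborhood contains open sets on which $R$ exceeds any given bound. The discontinuity therefore cannot be removed by changing $R$ on a set of measure zero.

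### C. Equal Weights

Whether one prescribed weight vector is terminating depends on arithmetic, as it does for pairwise averaging [11].

**Proposition 1.** Let $\mathcal G$ be undirected, and suppose that the weights $a_i=1/D_i$ are terminating in either model. Then every prime factor of the number of spanning trees of $\mathcal G$ divides some $D_i$.

*Proof.* Choose patterns for which $T_k$ has rank one. Let $y_0$ be an integer vector on the nodes with zero sum, so that $y_0T_k=0$. Let $x[i]=\sigma_k[i]/D_i$ be the total mass that node $i$ has sent on each outgoing link. Since all nodes and buffers are empty at step $k$,

$$D_ix[i]=y_0[i]+\sum_{j:(j,i)\in\mathcal E}x[j].$$

That is, $y_0=x\mathcal L$, where $\mathcal L$ is the Laplacian of $\mathcal G$.

Let $p$ be a prime that divides no $D_i$. The denominators of $x$ are prime to $p$, so the equation can be reduced modulo $p$. Since $y_0$ was arbitrary, $\mathcal L$ has rank at least $m-1$ modulo $p$, and some cofactor of $\mathcal L$ is not divisible by $p$. By the matrix-tree theorem, every cofactor equals the number of spanning trees. ∎

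For example, equal weights are not terminating on an undirected cycle whose length is not a power of three. By Theorem 1, arbitrarily close weights are.

## VI. Concluding Remarks and Future Work

The classification in Theorem 1 is a statement about matrices alone. Finite-time exactness follows from it under any drop process in which every finite sequence of patterns eventually occurs, so independence is not essential.

Several questions remain open. Our argument gives no useful bound on the length of a rank-one product, and it does not provide a way for the nodes to detect that one has occurred. We do not know whether rational terminating weights exist whenever $\mathcal A$ is nonempty. We also do not know whether the condition of Proposition 1 is sufficient in Model 1. If it is, the algorithm of [1] with its original weights is exact in finite time on every undirected tree. Example 2 confirms this for three nodes.
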